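\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{AS}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}

\title{Training Deep Graph Neural Networks on Growing Sparse Graphs:\\ When Polynomially Many Nodes Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph neural network (GNN) meant for a very large graph can be trained on smaller graphs drawn from the same graphon. On sparse graphs, the usual arguments for this either leave an error that vanishes only as the degree grows, or need training graphs of size exponential in the depth. We remove both restrictions for networks with bounded products of absolute weight sums. For every graphon and every degree, the risks on $n$ nodes and on any larger number of nodes differ by $O(n^{-1/2})$, and by $O(1/n)$ for smooth networks. Both exponents are optimal. The constants are polynomial in the depth and independent of the degree and the width. Consequently, networks that are optimal on graphs of polynomial size are nearly optimal on all larger graphs. We then prove that the customary assumption of non-amplifying filters gives no such guarantee. On Erd\H os--R\'enyi graphs of average degree 32, non-amplifying networks can have nearly zero risk up to a size that is superpolynomial in their depth and width, and still fail on larger graphs.
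\end{abstract}

\section{Introduction}

The parameters of a graph neural network (GNN) do not depend on the graph, so they can be learned on a small graph and used on a large one. Cervi\~no, Ruiz and Ribeiro \cite{source,journal} asked when such parameters are close to optimal on the large graph. They proposed \emph{learning by transference}, which trains on stochastic graphs of increasing size. For dense graphs and non-amplifying filters, they showed that it reaches a neighborhood of a stationary point of the graphon problem.

Most very large graphs are sparse, and there the graphon neural network is the wrong target. A node with about $d$ neighbors sees fluctuations of order $d^{-1/2}$, however large the graph is. The natural remedy is to grow the number of nodes while keeping the degree of the target graph. The standard justification is that both graphs look locally like the same random tree. But for a network that reaches $T$ hops, this requires at least about $d^T$ nodes. With $d=30$ and $T=10$, that is more than $10^{14}$ nodes. Below this size each output depends on much of the training graph, including its cycles, and the network might exploit them.

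We show that whether it can do so depends on the norm in which its weights are controlled.
\begin{itemize}
\item If the product over layers of the absolute weight sums is bounded, graphs of size polynomial in $T$ and $1/\epsilon$ reproduce the risk on every larger graph to within $\epsilon$ (Theorem \ref{thm:risk}). This holds for all measurable graphons and all degrees from $1$ to $n$. It gives a guarantee against the globally optimal GNN on the large graph (Corollary \ref{cor:opt}), and convergence of learning by transference with no non-transferable term (Theorem \ref{thm:alg}).
\item If the filters are only non-amplifying, no polynomial size suffices, even at a fixed degree (Theorem \ref{thm:lower}). A network whose layers are all nonexpansive in the Euclidean norm can test whether the graph has superpolynomially many nodes.
\end{itemize}

\noindent\textbf{Related work.} Transferability is usually proved by comparing both graphs with a continuous limit. This has been done for dense graphs \cite{ruiz,levin}, for sparser graphs with a graphon limit \cite{keriven,yan}, and for discretizations of an operator \cite{le}. Keriven and Viegas \cite{viegas} use transferability of the risk to study generalization from one graph. The closest work for bounded degrees is that of Alimohammadi, Ruiz and Saberi \cite{local}, who justify training on small samples through local graph limits. Like the local convergence theory of interacting processes \cite{lacker}, it keeps the horizon fixed. Yehudai et al.\ \cite{yehudai} show that size generalization can fail when the distribution of local patterns changes with the size. We know of no earlier bound that is both uniform in the degree and polynomial in the depth, and of no superpolynomial lower bound for non-amplifying networks on random graphs.

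The proof of Theorem \ref{thm:risk} uses the interpolation method of \cite{guerra,bayati}. That method normally relies on a convexity property, which we replace by a double cover and a resampling identity of the kind used in \cite{chatterjee}. The construction for Theorem \ref{thm:lower} is inspired by the hierarchical routing of Ghaffari, Kuhn and Su \cite{ghaffari}. It also uses the norm-preserving min and max gates of \cite{anil} and a form of the Zeno effect \cite{zeno}.

\section{Graph Neural Networks and Sparse Stochastic Graphs}

Consider an undirected graph with adjacency matrix $A$ and degrees $D_v$. Given a degree scale $d\ge1$, we use the graph shift operator
\begin{equation}\label{eq:shift}
S_{vw}=\frac{A_{vw}}{d\,m_v},\qquad m_v=\psi(D_v/d),
\end{equation}
where $\psi$ is nondecreasing and $1$-Lipschitz, with $\max(1,t)\le\psi(t)\le1+t$. The basic choice is $\psi(t)=\max(1,t)$. It divides by $d$, except at nodes of larger degree, where it takes the mean. Smooth choices are $\sqrt{1+t^2}$ and $1+t$. The rows of $S$ sum to at most one, and $m_vS_{vw}=m_wS_{wv}$. Hence $S$ is self-adjoint for the weights $m_v$, with spectrum in $[-1,1]$.

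A GNN with $L$ layers, $K$ filter taps and activation $\rho$ computes
\begin{equation}\label{eq:gnn}
\mathbf X_l=\rho\Big(\sum_{k=0}^{K-1}S^k\mathbf X_{l-1}H_{lk}\Big),\qquad l=1,\dots,L .
\end{equation}
Every layer, including the input, has at most $F$ features, and the output $\Phi=\mathbf X_L$ has one. We write $\cH=\{H_{lk}\}$ for the parameters and put $T=LK$.

\subsection{From Graphons to Graphs of a Given Degree}

Let $W:[0,1]^2\to[0,1]$ be symmetric and measurable. Each of $n\ge d$ nodes receives an independent mark $(u_v,X_v,Y_v)$ from a fixed distribution. Here $u_v\in[0,1]$ is a latent position, $X_v\in[-1,1]^F$ is the input, and $Y_v\in[-1,1]$ is the label. Given the marks, edges are independent, with
\begin{equation}\label{eq:model}
A_{vw}\sim\mathrm{Bernoulli}\Big(\frac dn\,W(u_v,u_w)\Big).
\end{equation}
Graphon signals are the case in which $X_v$ and $Y_v$ are functions of $u_v$. Taking $d=n$ and $\psi(t)=\max(1,t)$ gives the dense stochastic graphs of \cite{source}, with $S=A/n$. We instead keep $d$ the same on the small and on the large graph.

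\section{Learning by Transference at a Fixed Degree}

For a loss $\ell\ge0$, the empirical risk and the risk on $n$ nodes are
\[
\widehat R_n(\cH)=\frac1n\sum_{v=1}^n\ell(Y_v,\Phi_v),\qquad R_n(\cH)=\E\,\widehat R_n(\cH).
\]
The goal is to minimize $R_N$ for a very large $N$ while computing only on $n\ll N$ nodes. Throughout, $C$ denotes an absolute constant that may change from line to line.

\begin{definition}[Gain]
The gain of layer $l$ is $\max_f\sum_{k,g}|[H_{lk}]_{gf}|$. For $\Gamma\ge1$, let $\cC_\Gamma$ be the convex set of parameters in which every layer has gain at most $\Gamma^{1/L}$.
\end{definition}

\begin{assumption}\label{as:lip}
The functions $\rho$ and $\ell(y,\cdot)$ are $1$-Lipschitz, $\rho(0)=0$, and $\ell(y,y)=0$.
\end{assumption}

\begin{assumption}\label{as:smooth}
The functions $\rho$, $\ell(y,\cdot)$ and $\psi$ have $1$-Lipschitz derivatives.
\end{assumption}

AS\ref{as:lip} allows the ReLU. We assume no regularity of the graphon or of the signals.

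\begin{theorem}\label{thm:risk}
Let $1\le d\le n\le N$ and $\cH\in\cC_\Gamma$. Then $|R_n(\cH)-R_N(\cH)|\le b_n$, where
\[
b_n=\frac{C\,\Gamma\,T^{7/2}}{\sqrt n}\quad\text{under AS\ref{as:lip}},\qquad
b_n=\frac{C\,\Gamma^2\,T^{6}}{n}\quad\text{under AS\ref{as:lip}--AS\ref{as:smooth}}.
\]
\end{theorem}

The bound does not involve $d$, $W$, $F$ or $N$. For bounded $\Gamma$ it stays small when $T$ is a small power of $n$, whereas neighborhoods in a supercritical random graph stop being trees at radius $O(\log n)$. We have not optimized the powers of $T$.

The powers of $n$ cannot be improved in a bound that is uniform in $d$. Take $W\equiv1$, $d=n$, random signs as inputs, zero labels, and $\Phi=S^2X$. On $n$ nodes, $\Phi_v$ is a multiple of order one of the average input, up to $O(n^{-2})$, so it has size $n^{-1/2}$. If instead the two-hop neighborhood of $v$ is a tree, the mean square of $\Phi_v$ is $\sum_w(S^2)_{vw}^2\le2/n^2$. Thus, for large $N$, the gap $R_n-R_N$ has order $n^{-1/2}$ for the loss $|x-y|$, and order $1/n$ for the loss $\sqrt{1+(x-y)^2}-1$.

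Theorem \ref{thm:risk} gives the comparison with the optimal network on the large graph.

\begin{corollary}\label{cor:opt}
Assume AS\ref{as:lip}, and let $P$ be the number of parameters. Let $\widehat\cH$ minimize over $\cC_\Gamma$, to within $\epsilon$, the average of $\widehat R_n$ over $M\ge1$ independent graphs. With probability at least $1-\delta$, for all $N\ge n$,
\[
R_N(\widehat\cH)-\min_{\cC_\Gamma}R_N\le\epsilon+2b_n+C\Gamma T\sqrt{\frac{P\log(3nM)+\log(2/\delta)}{nM}} .
\]
\end{corollary}

The last term is reduced by drawing more graphs of the same size. For smooth networks, graphs of $O(\Gamma^2T^6/\epsilon)$ nodes, and at least $d$ nodes, therefore suffice for excess risk $\epsilon$.

\subsection{Algorithm Construction}

Algorithm \ref{alg} adapts the procedure of \cite{source}. It draws a new graph at every step and keeps the degree fixed as the graph grows. It also applies the Euclidean projection $\Pi$ onto $\cC_\Gamma$, which splits into projections onto $\ell^1$ balls. The expected cost of a gradient on $n$ nodes is $O(ndTF^2)$. As in \cite{source}, we assume that graphs can be drawn from the model. They are not induced subgraphs of the large graph, which would have lower degree.

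\begin{algorithm}[h]
\caption{Learning by transference at a fixed degree}\label{alg}
\begin{algorithmic}[1]
\State Choose $\cH_0\in\cC_\Gamma$, a step size $\eta$, and sizes $d\le n_0\le n_1\le\cdots$
\For{$j=0,1,\dots$}
\State Draw a marked graph on $n_j$ nodes from \eqref{eq:model}
\State $\cH_{j+1}=\Pi\big(\cH_j-\eta\nabla\widehat R_{n_j}(\cH_j)\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm Convergence}

We measure stationarity on the large graph by $g_N(\cH)=\big(\cH-\Pi(\cH-\eta\nabla R_N(\cH))\big)/\eta$. This equals $\nabla R_N(\cH)$ when the projection is inactive.

\begin{theorem}\label{thm:alg}
Assume AS\ref{as:lip}--AS\ref{as:smooth}. There is a number $\Lambda$, bounded by a universal polynomial in $\Gamma,T,F$, such that for all $1\le d\le n\le N$ and $\cH\in\cC_\Gamma$,
\begin{equation}\label{eq:grad}
\E\|\nabla\widehat R_n(\cH)-\nabla R_N(\cH)\|^2\le\Lambda/n .
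\end{equation}
If $\eta\le1/(2\Lambda)$, then for every $k\ge1$ and every $N\ge n_{k-1}$, Algorithm \ref{alg} satisfies
\[
\frac1k\sum_{j<k}\E\|g_N(\cH_j)\|^2\le\frac{16\Gamma}{\eta k}+\frac{6\Lambda}{k}\sum_{j<k}\frac1{n_j}.
\]
\end{theorem}

The right side tends to zero for every schedule with $n_j\to\infty$. In contrast with \cite{source}, there is no residual term, and the schedule need not depend on the unknown gradient of the large problem.

\section{Non-Amplifying Filters Do Not Suffice}

The analyses in \cite{source,journal} bound the frequency response of the filters rather than their gain. We consider a strong form of that assumption, imposed on the whole filter bank.

\begin{definition}[Non-amplifying network]
A GNN is non-amplifying if $\|\sum_k\lambda^kH_{lk}\|_2\le1$ for every layer $l$ and every $\lambda\in[-1,1]$.
\end{definition}

Under AS\ref{as:lip}, every layer of such a network is nonexpansive for the norm $(\sum_vm_v\|x_v\|_2^2)^{1/2}$, so errors accumulate at most additively with depth. One might therefore expect a version of Theorem \ref{thm:risk} for these networks, perhaps with an extra polynomial factor in $F$. There is none.

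\begin{theorem}\label{thm:lower}
Let $W\equiv1/2$, $d=64$, $\psi(t)=\max(1,t)$, $\rho(z)=\sqrt{1+z^2}-1$, $\ell(y,x)=\rho(x-y)$ and $Y_v\equiv0$. Fix $q\ge1$ and $\epsilon>0$. For every sufficiently large $B$, there are a distribution of inputs in $\{0,1\}^F$ and a non-amplifying GNN $\cH$, with $K=2$ and $L,F\le B$, such that
\[
R_n(\cH)\le\epsilon\quad\text{for all }64\le n\le B^q,\qquad
R_N(\cH)\ge1\quad\text{for all sufficiently large }N .
\]
\end{theorem}

The optimal risk here is zero at every size. So $\cH$ is nearly optimal at all sizes up to $B^q$ and far from optimal on large graphs. The activation and the loss meet the smoothness assumptions of \cite{source}. The inputs are discrete, so they are not Lipschitz graphon signals.

The network gives each node a random name and searches for another node with the same name. The search succeeds at a constant fraction of the nodes of a very large graph, although there are far more than $B^q$ possible names. On a small graph such nodes rarely exist. The work lies in running this search with nonexpansive layers, which cannot restore a signal once it has been attenuated.

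\section{Conclusion}

Learning by transference works on sparse stochastic graphs, and at depths far beyond the radius at which they look like trees. It suffices to preserve the degree and to control the gain. The training graphs then need only polynomial size, with the optimal dependence on the accuracy. Control of the frequency response cannot replace control of the gain. The exact size needed by non-amplifying networks remains open: we have shown only that it exceeds every polynomial.

\appendix

\section{Proof of Theorem \ref{thm:risk}}

\subsection{Normalization and two local perturbations}

Put $\gamma=\Gamma^{1/L}$. Divide the weights by $\gamma$, use the activation $\rho_l(z)=\gamma^{-l}\rho(\gamma^lz)$ in layer $l$, and use the loss $\ell_v(z)=\Gamma^{-1}\ell(Y_v,\Gamma z)$ at node $v$. This divides the risk by $\Gamma$. Now all gains are at most one, all signals lie in $[-1,1]$, the functions $\rho_l,\ell_v$ are $1$-Lipschitz, and $|\ell_v|\le2$ on $[-1,1]$. Let $\cL=\sum_v\ell_v(\Phi_v)$ be the total loss of the normalized network.

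Suppose that $\rho_l,\ell_v,\psi$ are $C^2$, with second derivatives bounded by some $a\ge1$, and allow $\psi(t)\le2+t$. We will prove
\begin{equation}\label{eq:goal}
|R_n-R_N|\le C\,\Gamma\,a\,T^6/n .
\end{equation}

This implies the theorem. Mollify at a scale $\delta\le1$, subtracting a constant to keep $\rho_l(0)=0$, and averaging $\psi$ over $[t,t+\delta]$ to keep its lower bound. Each shift and each activation introduces a uniform error $O(\delta)$, and no operation enlarges uniform errors. So the risks change by at most $C\Gamma T\delta$. Under AS\ref{as:smooth} we can take $a=\Gamma$ and let $\delta\to0$. Under AS\ref{as:lip} we have $a=C/\delta$, and we take $\delta=T^{5/2}/\sqrt n$. If this exceeds one, the claim is trivial.

Formula \eqref{eq:shift} defines $\cL$ for any nonnegative symmetric matrix $A$. Let $A$, the inputs $X_v$ and the functions $\ell_v$ depend affinely on two parameters, with derivatives $\partial_1,\partial_2$, while keeping the bounds above. For $\iota=1,2$, define
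\[
\mu^\iota_v=\frac1d\sum_w|\partial_\iota A_{vw}|+m_v\|\partial_\iota X_v\|_\infty+\|\partial_\iota\ell_v\|_{C^1[-1,1]},
\qquad
\cG_{vw}=\sum_{k=0}^{2T}\frac{(S^k)_{vw}}{m_w}.
\]
The matrix $\cG$ is symmetric, with entries at most $2T+1$.

\begin{lemma}\label{lem:pert}
We have $|\partial_1\cL|\le CT\|\mu^1\|_1$ and $|\partial_1\partial_2\cL|\le CaT^2\,(\mu^1)^\top(I+\cG)\mu^2$.
\end{lemma}

\begin{proof}
Absolute values and inequalities are entrywise. Put $r^\iota_v=\mu^\iota_v/m_v$ and $\Xi=(\mu^1)^\top(I+\cG)\mu^2$. Since $|\partial_\iota m_v|\le\mu_v^\iota$ and $|\partial_1\partial_2m_v|\le a\mu^1_v\mu^2_v$,
\begin{equation}\label{eq:dS}
m_v|\partial_\iota S_{vw}|\le\frac{|\partial_\iota A_{vw}|}{d}+\mu^\iota_vS_{vw},
\qquad
m_v\sum_w|\partial_1\partial_2S_{vw}|\le5a\,\mu^1_v\mu^2_v .
\end{equation}
Each scalar signal $z$ in the network is built from the inputs by shifts, activations, and linear combinations with absolute coefficient sum at most one. Any chain of these operations contains at most $T$ shifts and $T$ activations. By \eqref{eq:dS}, $|\partial_\iota(Sz)|\le S|\partial_\iota z|+2r^\iota$. Induction on the number of shifts gives, for every signal,
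\[
|\partial_\iota z|\le h^\iota:=2\sum_{k=0}^TS^kr^\iota .
\]
Let $\|z\|_m=\sum_vm_v|z_v|$. The shift does not increase this norm, because $\sum_vm_vS_{vw}=D_w/d\le m_w$. Thus $\|h^1\|_m\le2(T+1)\|\mu^1\|_1$. Since $m_v\ge1$, the first claim follows.

Now follow $\|\partial_1\partial_2z\|_m$ through the network. For a linear combination, it is at most the largest value among the terms. By \eqref{eq:dS}, a shift increases it by at most
\[
(\mu^1)^\top(I+S)h^2+(\mu^2)^\top(I+S)h^1+5a(\mu^1)^\top\mu^2\le Ca\,\Xi .
\]
Since $S$ is self-adjoint for the weights $m_v$, an activation increases it by at most
\[
a\sum_vm_vh^1_vh^2_v=4a\sum_{j,k\le T}(\mu^1)^\top S^{j+k}r^2\le CaT\,\Xi .
\]
The loss contributes one more term of this kind, and also $(\mu^1)^\top h^2+(\mu^2)^\top h^1\le4\Xi$. Summing proves the second claim.
\end{proof}

We apply the lemma to finite differences by interpolating linearly and integrating. Adding a unit of weight to an edge gives $\mu=1/d$ at its two endpoints and $\mu=0$ elsewhere.

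Regard $S$ as the transition matrix of a killed random walk on the weighted graph $G$. Let $Q_G(v,w)$ be the probability that the walk from $v$ visits $w$ at some time in $\{0,\dots,2T\}$. Then
\begin{equation}\label{eq:range}
\sum_wQ_G(v,w)\le2T+1 .
\end{equation}
Also, $\cG_{vw}$ is at most the expected number of such visits. Since $\psi$ is nondecreasing, adding edges can only lower the probabilities of steps along old edges.

\subsection{Interpolation}

By comparing both $n$ and $N$ with $nN$, we may assume that $n$ divides $N$. Split $N$ nodes into blocks of size $n$. For $\theta\in[0,1]$, let $G=G_\theta$ have edge probabilities $p_{ij}W(u_i,u_j)$, where
\[
p_{ij}=(1-\theta)\frac dn\mathbf 1\{i,j\text{ in the same block}\}+\theta\frac dN .
\]
Then $\E\cL(G_0)=NR_n/\Gamma$ and $\E\cL(G_1)=NR_N/\Gamma$. The derivatives $c_{ij}=\partial_\theta p_{ij}$ satisfy
\begin{equation}\label{eq:c}
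|c_{ij}|\le\frac dn,\qquad \sum_{i<j}c_{ij}=\frac{Nd}2\Big(\frac1n-\frac1N\Big).
\end{equation}
It suffices to show $|\partial_\theta\E\cL(G)|\le CaT^6N/n$. Call an error \emph{admissible} if it obeys this bound.

\medskip\noindent\emph{Step 1: adding one edge.} Let $G+ij$ be $G$ with one more unit of weight on $ij$, and put $\Delta_{ij}=\cL(G+ij)-\cL(G)$. We claim that, up to an admissible error,
\begin{equation}\label{eq:deriv}
\partial_\theta\E\cL(G)=\sum_{i<j}c_{ij}\,\E[W(u_i,u_j)\Delta_{ij}].
\end{equation}
The exact derivative has, in place of $\Delta_{ij}$, the difference of $\cL$ between $A_{ij}=1$ and $A_{ij}=0$. The two agree unless $ij$ is an edge of $G$. In that case Lemma \ref{lem:pert} bounds their difference by $CaT^3/d^2$. There are at most $Nd$ edges in expectation, so the error is at most $CaT^3N/n$.

\medskip\noindent\emph{Step 2: joining two copies.} For a second graph $\tilde G$ with nodes $\tilde1,\dots,\tilde N$, define the effect of a bridge,
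\[
J_{ij}(G,\tilde G)=\cL\big((G\sqcup\tilde G)+i\tilde\jmath\big)-\cL(G\sqcup\tilde G).
\]
Let $\tilde G$ be an identical copy of $G$. Adding both $i\tilde\jmath$ and $j\tilde\imath$ produces a double cover of $G+ij$. Each of its nodes carries the same signals as the corresponding node of $G+ij$, so its total loss is $2\cL(G+ij)$. Hence $2\Delta_{ij}-2J_{ij}(G,G)$ is the mixed difference of $\cL$ with respect to the two bridges.

To bound it, consider a walk from $U=\{i,\tilde\jmath\}$ that reaches $U'=\{j,\tilde\imath\}$, with any bridge weights in $[0,1]$. Cut it at its first visit to $U'$ and at its last visit to $U$ before that. The piece between the cuts uses only old edges, and it goes from $i$ to $j$ or from $\tilde\jmath$ to $\tilde\imath$. It has at most $2T$ possible starting times, and it is followed by at most $2T+1$ visits to $U'$. Therefore
\[
\sum_{v\in U,\,w\in U'}\cG_{vw}\le CT^2\big(Q_G(i,j)+Q_G(j,i)\big).
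\]
Lemma \ref{lem:pert} and \eqref{eq:range} give $\sum_{i<j}|\Delta_{ij}-J_{ij}(G,G)|\le CaT^5N/d^2$. So replacing $\Delta_{ij}$ by $J_{ij}(G,G)$ in \eqref{eq:deriv} makes an admissible error.

\medskip\noindent\emph{Step 3: making the copies independent.} Generate $G$ from independent variables $\omega_v$, each consisting of the mark of $v$ and independent uniform variables $(\xi_{vw})_w$ on $[0,1]$. The edge $vw$ is present when the fractional part of $\xi_{vw}+\xi_{wv}$ is below $p_{vw}W(u_v,u_w)$.

Resampling $\omega_v$ changes only the mark of $v$ and the edges at $v$. Along the linear interpolation between the two versions, the vector $\mu$ is dominated by a fixed vector $\bar\mu$ with
\begin{equation}\label{eq:mu}
\|\bar\mu\|_1\le C\Big(1+\frac{D_v+D_v^*}d\Big),\qquad\E\|\bar\mu\|_1^2\le C .
\end{equation}
Here $D_v,D_v^*$ are the old and new degrees. The moment bound holds because each is dominated by a sum of independent Bernoulli variables of total mean at most $d$, and $d\ge1$.

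Put $\varphi_{ij}(\omega,\tilde\omega)=W(u_i,\tilde u_j)J_{ij}(G(\omega),G(\tilde\omega))$. Pass from $\tilde\omega=\omega$ to an independent $\tilde\omega$ one coordinate at a time. At coordinate $v$, display only the arguments $(\omega_v,\tilde\omega_v)$, and let $\zeta,\zeta^*$ be independent copies of $\omega_v$. The expectation of $\varphi_{ij}$ decreases by
\begin{equation}\label{eq:hybrid}
\E[\varphi_{ij}(\zeta,\zeta)-\varphi_{ij}(\zeta,\zeta^*)]
=\tfrac12\E[\varphi_{ij}(\zeta,\zeta)-\varphi_{ij}(\zeta,\zeta^*)-\varphi_{ij}(\zeta^*,\zeta)+\varphi_{ij}(\zeta^*,\zeta^*)].
\end{equation}

First let $v\notin\{i,j\}$. The factor $W$ is the same in the four terms, and the mixed difference of $\cL(G\sqcup\tilde G)$ vanishes. What remains is a mixed difference of $\cL$ on the bridged graph, with one perturbation in each copy. Fix the two interpolation parameters, and let $G',\tilde G'$ be the interpolated copies. They do not depend on $i,j$.

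Cut a walk from $x\in G'$ to $y\in\tilde G'$ at its first visit to $i$ and its last visit to $\tilde\jmath$. Reversing the final piece gives
\[
\cG_{xy}\le Q_{G'}(x,i)\,\cG_{i\tilde\jmath}\,Q_{\tilde G'}(y,\tilde\jmath).
\]
Each step crosses the bridge with probability at most $1/d$, so $\cG_{i\tilde\jmath}\le CT^2/d$. By \eqref{eq:range}, the sum of $\cG_{xy}$ over all choices of the bridge is at most $CT^4/d$. By Lemma \ref{lem:pert} and \eqref{eq:mu}, the absolute values of \eqref{eq:hybrid}, summed over the pairs that avoid $v$, total at most $CaT^6/d$.

Next let $v=i$, and use the left side of \eqref{eq:hybrid}. Resampling $\tilde\omega_i$ leaves $W(u_i,\tilde u_j)$ unchanged. So we have a mixed difference of $\cL$ with respect to the bridge and to this resampling. A walk from the second copy must visit $\tilde\jmath$ to reach either end of the bridge. Hence
\[
(\mu^1)^\top(I+\cG)\mu^2\le\frac{CT}d\sum_y\bar\mu_y\,Q_{\tilde G'}(y,\tilde\jmath).
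\]
Summed over $j$, these terms contribute at most $CaT^4/d$. The case $v=j$ is the same with the copies exchanged.

Sum over the $N$ coordinates and use $|c_{ij}|\le d/n$. The total error is admissible.

\medskip\noindent\emph{Step 4: cancellation.} Up to isomorphism, the law of $G$ rooted at $i$ does not depend on $i$. For independent copies, $\E\varphi_{ij}$ is therefore the same for all pairs, whether or not they share a block. By Lemma \ref{lem:pert} it is $O(T/d)$. By \eqref{eq:c}, $|\sum_{i<j}c_{ij}\E\varphi_{ij}|\le CTN/n$. This proves \eqref{eq:goal}. \qed

\section{Proofs of Corollary \ref{cor:opt} and Theorem \ref{thm:alg}}

\begin{proof}[Proof of Corollary \ref{cor:opt}]
The first bound of Lemma \ref{lem:pert} does not involve $a$, so its finite-difference form holds under AS\ref{as:lip} alone. Fix $\cH$, and let $\cL$ be the normalized total loss on the $M$ graphs.

Given the marks, reveal the edges one by one. Each increment of the Doob martingale of $\cL$ is a centered edge indicator times a predictable factor of size at most $CT/d$. The total conditional variance is at most $CnMT^2/d$. Also, by the bound on $\|\bar\mu\|_1$ in \eqref{eq:mu}, changing one mark changes $\E[\cL\mid\text{marks}]$ by at most $CT$. Freedman's inequality for the edges and McDiarmid's inequality for the marks give
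\[
\mathbb P\big(|\cL-\E\cL|>CnMTt\big)\le4e^{-nMt^2},\qquad0<t\le1 .
\]
For $t>1$ this is trivial, since $|\cL|\le2nM$.

Measure differences of normalized parameters by their largest gain over the layers. In this norm the parameter set is the unit ball, and $\cL/(nM)$ is $L$-Lipschitz. The ball has a $1/(nM)$-net with at most $(3nM)^P$ points. A union bound shows that the averaged empirical risk is uniformly within the last term of the corollary of $R_n$. Theorem \ref{thm:risk}, applied at $\widehat\cH$ and at a minimizer of $R_N$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Write $\mathrm{poly}$ for any universal polynomial in $\Gamma,T,F$. A Euclidean unit direction $E$ in parameter space has gain at most $b=\sqrt{KF}$ in each layer. Induction over the layers shows that every normalized signal satisfies $|\partial_Ez|\le Lb$ and $|\partial_E^2z|\le CaL^3b^2$. Thus the gradients of all risks are $\mathrm{poly}$-Lipschitz on $\cC_{e\Gamma}$.

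For the bias, put $f=R_n-R_N$ and $t=1/(Lb\sqrt n)$. If $\cH\in\cC_\Gamma$, then $\cH+tE\in\cC_{e\Gamma}$. Theorem \ref{thm:risk} and Taylor's formula give
\[
|\partial_Ef(\cH)|\le\frac2t\sup_{\cC_{e\Gamma}}|f|+t\cdot\mathrm{poly}\le\frac{\mathrm{poly}}{\sqrt n}.
\]

For the variance, repeat the second induction of Lemma \ref{lem:pert} for $\|\partial_1\partial_Ez\|_m$. A shift adds at most $2Lb\|\mu^1\|_1$, a linear combination at most $b\|h^1\|_m$, and an activation at most $aLb\|h^1\|_m$. The loss adds terms of the same kinds. So $\|\partial_1\nabla\cL\|\le\mathrm{poly}\cdot\|\mu^1\|_1$. The Efron--Stein inequality for the variables $\omega_v$, with \eqref{eq:mu}, gives $\E\|\nabla\widehat R_n-\nabla R_n\|^2\le\mathrm{poly}/n$. This proves \eqref{eq:grad}. Enlarge $\Lambda$ so that $\nabla R_N$ is $\Lambda$-Lipschitz.

Finally, let $e_j$ be the gradient error at step $j$, and let $\hat g_j=(\cH_j-\cH_{j+1})/\eta$. The projection gives $\langle\nabla\widehat R_{n_j}(\cH_j),\hat g_j\rangle\ge\|\hat g_j\|^2$ and $\|\hat g_j-g_N(\cH_j)\|\le\|e_j\|$. Since $\eta\Lambda\le1/2$,
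\[
R_N(\cH_{j+1})\le R_N(\cH_j)-\tfrac\eta4\|\hat g_j\|^2+\tfrac\eta2\|e_j\|^2 .
\]
Sum over $j$, and use $0\le R_N\le2\Gamma$, $\E\|e_j\|^2\le\Lambda/n_j$ and $\|g_N(\cH_j)\|^2\le2\|\hat g_j\|^2+2\|e_j\|^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

We define a search, implement it by nonexpansive operations, and convert these into a GNN. Fix an integer $J\ge1$ and let an integer $r$ tend to infinity. Constants written $C$ do not depend on $J$.

\subsection{A search for equal names}

Give each node an independent uniform color among $32$. Call an edge a \emph{link} if both endpoints have degree less than $64$, and each endpoint is the only neighbor of the other with its color.

As $N\to\infty$, neighborhoods of any fixed radius converge in law to those of a tree in which each node has independent Poisson$(1)$ numbers of children of each color. In this tree, the nodes joined to the root by links form a Galton--Watson process after the first generation. Its offspring numbers are bounded, and we call their mean $\lambda$.

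Consider a node linked to its parent, and one of the $31$ colors other than the parent's. With probability at least $e^{-1}/2$, the node has exactly one child of that color. That child meets the remaining conditions for a link with probability at least $e^{-1}/2$. In both estimates the factor $1/2$ comes from Markov's inequality for the degree. Thus $\lambda\ge31/(4e^2)>1$. Let $\beta=2^\kappa$ be the power of two in $[\lambda^r,2\lambda^r)$.

Each node also receives a \emph{name}, consisting of $J$ digits from $\{1,\dots,\beta\}$, and a \emph{flag} bit. All of these are independent and uniform.

A \emph{port} is a color sequence $p=(a_0,\dots,a_r)$ with $a_{j+1}\ne a_{j-1}$. There are at most $32^{r+1}\le\beta^C$ ports. The pair $(v,p)$ is \emph{alive at level $0$} if some walk along links starts at $v$ and has these colors. Such a walk is unique and nonbacktracking. If it ends at $w$, put $\pi_0(v,p)=(w,\bar p)$, where $\bar p$ is the reverse of $p$. So $\pi_0$ is an involution on the alive pairs. We call $w$ the \emph{far end} of $(v,p)$.

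Suppose that the involution $\pi_i$ has been defined on the pairs alive at level $i<J$. Divide the ports into \emph{left} and \emph{right} ports by a rule that depends only on their first $t_i$ steps. The rule and $t_i$ are chosen below. At each node, and for each digit value $\delta$, consider the alive ports whose far end has $(i+1)$st digit $\delta$. If they include both a left and a right port, let $\sigma_i$ exchange the first left one with the first right one. Leave $\sigma_i$ undefined on all other pairs, and put
\begin{equation}\label{eq:splice}
\pi_{i+1}=\pi_i\sigma_i\pi_i .
\end{equation}
The pairs alive at level $i+1$ are those on which this is defined. By induction, the two nodes matched by $\pi_i$ share their first $i$ digits.

Say that $v$ \emph{fires} if its flag is $0$ and the far end of one of its level-$J$ ports has flag $1$. A node that fires shares its name with a different node. So, on $n$ nodes,
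\begin{equation}\label{eq:small}
\mathbb P(v\text{ fires})\le n\beta^{-J}.
\end{equation}

\begin{lemma}\label{lem:fire}
There is $p_J>0$ such that, for all large $r$, the left and right ports can be chosen so that $\mathbb P(v\text{ fires})\ge p_J$ for all sufficiently large $N$.
\end{lemma}

\begin{proof}
All quantities below are bounded and local for fixed $r$, so we may work on the limit tree. Let $k_i\le k_0$ count the ports alive at level $i$ at the root. The usual moment bounds for a supercritical Galton--Watson process with bounded offspring give
\[
\E k_0\ge c_0\beta,\qquad\E k_0^4\le C\beta^4,
\]
with $c_0>0$. They also show that the expected number of ordered pairs of level-$0$ ports at the root with the same first $t$ steps is at most $C\lambda^t\lambda^{2(r-t)}\le C\lambda^{-t}\beta^2$.

We prove by induction that $\E k_i\ge c_i\beta$, where $c_i>0$ and the $t_i$ are independent of $r$.

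A level-$i$ match is a concatenation of $2^i$ nonbacktracking walks of length $r$. At each junction a left port meets a right port, so at most $t^*=\max(0,t_0,\dots,t_{i-1})$ edges cancel. If $r>2t^*$, the reduced walk keeps its first $r-t^*$ edges. In a tree, it follows that the far end differs from the starting node and determines the first $r-t^*$ steps of the port. In particular, at most $32^{t^*}$ ports of a node share a far end.

Choose $t_i$ with $C\lambda^{-t_i}\le c_i^2/2$. Since $\E k_i^2\ge c_i^2\beta^2$, the expected number of ordered pairs of level-$i$ ports that differ within their first $t_i$ steps is at least $c_i^2\beta^2/2$. Assign these initial segments to the left or right by fair coins. Some fixed assignment then gives $\E[k_{\rm L}k_{\rm R}]\ge c_i^2\beta^2/8$, where $k_{\rm L},k_{\rm R}$ count the alive left and right ports.

Since $k_{\rm L}k_{\rm R}\le k_0\min(k_{\rm L},k_{\rm R})$, the Cauchy--Schwarz and Paley--Zygmund inequalities show that $\min(k_{\rm L},k_{\rm R})/\beta$ exceeds a positive constant with probability bounded below. Hence, for some $c>0$ independent of $r$, with probability at least $c$ the left ports and the right ports each have at least $c\beta$ distinct far ends. These two sets of nodes are disjoint once $r\ge t^*+t_i$.

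The $(i+1)$st digits are independent of $\pi_i$. So the expected number of digit values that occur on both sides is at least $c(1-e^{-c})^2\beta$. On every finite graph, $\pi_i$ maps the domain of $\sigma_i$ bijectively onto that of $\pi_{i+1}$. Averaging over the nodes and letting $N\to\infty$ gives $\E k_{i+1}\ge c(1-e^{-c})^2\beta$, which completes the induction.

Finally, $\mathbb P(k_J>0)\ge(\E k_J)^2/\E k_0^2$ is bounded below. The flags are independent of $\pi_J$, and a far end differs from the root. So, given $k_J>0$, the root fires with probability at least $1/4$.
\end{proof}

\subsection{Running the search with nonexpansive operations}

A \emph{program} acts on real registers held at every node, by a sequence of the following operations:
\begin{enumerate}
\item[(a)] an affine map of the registers whose linear part has spectral norm at most one (this may create or discard registers);
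\item[(b)] replacing one register by its absolute value;
\item[(c)] replacing two registers $(y,z)$ by $(y-\tau Sz,\ z+\tau Sy)/\sqrt{1+\tau^2}$, for some $\tau>0$.
\end{enumerate}
Operation (c) is a non-amplifying filter with two taps. The \emph{size} of a program is its number of operations plus its largest number of registers.

A bit has \emph{amplitude} $\alpha$ if it is stored as $0$ or $\alpha$. Programs can be rescaled by rescaling their constants, and amplitudes can always be lowered. The \emph{attenuation} of a program is the ratio of its input amplitude to its output amplitude. Making $k$ copies of a bit has attenuation $\sqrt k$.

Rotating two registers by $\pi/4$, applying (b), and rotating back yields their maximum and minimum. So AND, OR and NOT have attenuation one. With a constant register, the same gate \emph{splits} $z$ at a level $c$ into $\min(z,c)$ and $(z-c)_+$.

\begin{lemma}\label{lem:program}
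For all large $r$, a program of size and attenuation at most $\beta^C$ computes the firing bit exactly, on every graph, from at most $\beta^C$ input bits per node.
\end{lemma}

\begin{proof}
\emph{Static bits.} The inputs are the color indicators, the flag, and the $\kappa$ binary bits of each digit together with their complements. Let $g_{ab}(v)$ indicate that $v$ has color $a$ and has a link to a node of color $b$.

These link bits can be computed with constant size and attenuation. Operation (c) gives $Sy$ up to a constant factor. The indicator of degree less than $d$ is $\min(d(1-S\mathbf 1),1)$. At such nodes, $dS$ applied to a color indicator counts the neighbors of that color, and $(1-|x-1|)_+$ tests whether a count $x$ equals one. Taking minima gives the bit $f_{ab}$, which indicates degree less than $d$, color $a$, and exactly one neighbor of color $b$. Then $g_{ab}=\min(f_{ab},dSf_{ba})$.

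Call the inputs and the $g_{ab}$ \emph{static}. At the start we make one copy of a static bit for each later use. The resulting attenuation is at most the square root of the size, and it is incurred only once. From now on we rescale so that static bits have amplitude one.

\smallskip\emph{Crossing a link.} To move a register $y\in[0,1]$ along links from color $a$ to color $b$, start with $z=0$ and put $\tau=d\tan(\pi/2r)$. Apply (c) $r$ times. Before and after each application, clip $y$ to $[0,g_{ab}]$ and $z$ to $[0,g_{ba}]$.

Consider a link $vw$ with colors $a,b$. Because of the clipping, $y(v)$ and $z(w)$ interact only with each other, and $S_{vw}=S_{wv}=1/d$. Each application therefore rotates $(y(v),z(w))$ by $\pi/2r$ and multiplies it by a fixed factor in $[(1+\tau^2)^{-1/2},1]$. The pair stays in $[0,1]^2$, so the clipping leaves it unchanged. After $r$ applications the value has moved from $v$ to $w$, with attenuation $\exp(O(1/r))$, and $z$ vanishes wherever $g_{ba}=0$.

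For an array of bits $b(v,p)$, let $\pi_ib$ be $b\circ\pi_i$ on alive pairs and zero elsewhere. Define $\sigma_ib$ in the same way. For each port $p$, move its register across the $r$ prescribed links and rename it $\bar p$. This computes $\pi_0b$ with size $\beta^C$ and \emph{constant} attenuation.

\smallskip\emph{Selecting the first bit.} Given bits $c,x_1,\dots,x_m$, we compute all the bits
\[
c\wedge x_j\wedge\neg x_1\wedge\dots\wedge\neg x_{j-1},\qquad j=1,\dots,m,
\]
with attenuation independent of $m$. For each $j$ in turn, rotate $(c,x_j)$ so that one coordinate is $(c+x_j)/\sqrt2$. Split that coordinate at $1/\sqrt2$, store the excess as $e_j$, and rotate back.

If $x_j=0$, then $e_j=0$ and $c$ is unchanged. If $x_j=1$, then $e_j=c/\sqrt2$ and $c$ is halved. Thus $(e_j-1/\sqrt8)_+$ is the desired bit, at amplitude $1/\sqrt8$. We call this a \emph{selector with control $c$}.

\smallskip\emph{Decoding a digit.} Let $x\in\{0,1\}^{2\kappa}$ be either zero or the code of a digit, that is, its bits and their complements. For each code $w$ in turn, split the coordinate $\langle w,x\rangle/\sqrt\kappa$ at $(\kappa-1)/\sqrt\kappa$ and store the excess.

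Distinct codes have inner product at most $\kappa-1$. So nothing happens unless $w=x$. In that case the excess is $1/\sqrt\kappa$, and $x$ becomes $(1-1/\kappa)x$, after which no further excess appears. We obtain the indicators of the $\beta$ digit values with attenuation $\sqrt\kappa$.

\smallskip\emph{Computing $\sigma_ib$.} Run $2\kappa$ copies of the program for $\pi_i$ on the static code bits of digit $i+1$, and decode at each port. This gives bits $E_{p\delta}$, indicating that $p$ is alive and that its far end has digit $\delta$. For each $\delta$, selectors with control $1$ give the indicators $U_{p\delta}$ of the first such left port and $V_{p\delta}$ of the first such right port.

For each $p$, at most one $U_{p\delta}$ is nonzero. So one selector with control $b_p$ gives all the bits $b_p\wedge U_{p\delta}$. Let $z_\delta$ be their maximum over the left ports $p$. Likewise, one selector with control $z_\delta$ gives all the bits $z_\delta\wedge V_{p\delta}$. Their maximum over $\delta$ is $(\sigma_ib)_p$ for a right port $p$. The left ports are treated symmetrically, using second copies of $U$ and $V$. After decoding, all of this has constant attenuation.

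\smallskip\emph{The recursion.} Let $s_i$ and $\alpha_i$ be the size and attenuation of the program for $\pi_i$. By \eqref{eq:splice},
\[
s_{i+1}\le(2\kappa+2)s_i+\beta^C,\qquad\alpha_{i+1}\le C\sqrt\kappa\,\alpha_i^2,\qquad s_0\le\beta^C,\quad\alpha_0\le C .
\]
Here $\kappa=\log_2\beta$ and $J$ is fixed. So for large $r$ we have $s_J\le\beta^{C+1}$ and $\alpha_J\le\beta$, with exponents independent of $J$. To get the firing bit, apply $\pi_J$ to the flags, take the maximum over ports, and take the minimum with the negated flag of the node.
\end{proof}

\subsection{From the program to a GNN}

Let $s\le\beta^C$ be the size of the program in Lemma \ref{lem:program}. Its constants and register values are bounded by $\beta^C$. We make three changes.

First, we make the absolute value act on every register after every operation. Add a constant larger than the register bound to those registers that should pass unchanged, and subtract it before the next operation. Each operation is now a layer consisting of a translation, a non-amplifying two-tap filter, another translation, and the absolute value.

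Second, we remove the translations. Carry one more input register with a constant value $Z$. Translation by a vector $b$ is then a linear shear of norm at most $1+\|b\|/Z$. For a suitable $Z\le\beta^C$, this is at most $1+1/s$ for every translation used. Divide the filter of each layer by $(1+1/s)^2$. The network now has the form \eqref{eq:gnn}, with activation $|\cdot|$, and is non-amplifying. By homogeneity, its output has been multiplied by a constant of at least $e^{-2}$.

Third, we raise the amplitude and change the activation. Let each input bit, and the constant $1$, appear $R$ times in $X_v$. A first non-amplifying layer sums the copies and divides by $\sqrt R$, which produces amplitude $\sqrt R$ or any smaller one. In this way the firing bit is output at an amplitude $A\ge\sqrt R\,\beta^{-C}$, while the hidden layers still have at most $s+1$ features.

Replace $|\cdot|$ by $\rho$, which differs from it by at most one. Each layer is nonexpansive in the $m$-weighted Euclidean norm, $m_v\ge1$, and $\E m_v\le2$. So, at every graph size, the mean absolute error of the output is at most $\sqrt2(s+1)^{3/2}$.

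Choose a constant $t$, depending on $J$, with $p_J\,\rho(\rho(t))\ge2$. Append a last layer with weight $t/A$. For a suitable $R\le\beta^C$ and large $r$, this weight is at most one and the mean absolute error becomes at most $1/\beta$. The resulting non-amplifying GNN has $K=2$ and $L,F\le\beta^{C_0}$, for an absolute constant $C_0$. For every $n\ge64$,
\[
\big|R_n(\cH)-\rho(\rho(t))\,\mathbb P(v\text{ fires})\big|\le1/\beta .
\]

Given $q$, take $J=\lceil(C_0+1)q\rceil+1$. Given a large $B$, take the largest $r$ with $\beta^{C_0}\le B$. Then $B\le\beta^{C_0+1}$, so $B^q\le\beta^{J-1}$. By \eqref{eq:small}, $R_n(\cH)\le(\rho(\rho(t))+1)/\beta\le\epsilon$ for all $64\le n\le B^q$. By Lemma \ref{lem:fire}, $R_N(\cH)\ge2-1/\beta\ge1$ for all sufficiently large $N$. \qed

\end{document}
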